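# Consensus in Self-similar Graphs with Slow Resistance Growth: Spectral Gaps and Convergence Beyond the Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consensus protocol that applies a fixed Laplacian with a time-varying scalar gain can halve the disagreement in $O(\sqrt\kappa)$ rounds, where $\kappa$ is the ratio of the largest to the smallest nonzero eigenvalue. On paths this is optimal. We show that it is beaten by a power of $\kappa$ on a large class of self-similar graphs. These graphs are built by repeatedly joining $m$ identical copies at $b$ terminals each, under a restriction on how terminals are inherited, and the resistance between terminals is assumed to have order $\rho^n$ at iteration $n$. If $m>\rho^{b-1}$, we prove that the spectrum has a gap of fixed relative width at every small scale, and that $O(\kappa^{1/2-\delta})$ noise-free rounds suffice for some $\delta>0$. No symmetry or eigenvalue recursion is needed, and symmetry, when present, weakens the condition. As a consequence, the pentagasket and the Lindstrøm snowflake have infinitely many spectral gaps of fixed relative width. With unit weights, the optimal number of rounds has the order of the diameter on Sierpiński graphs, and is exponential in the diameter on hierarchical graphs.

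**Index Terms:** Distributed average consensus, polynomial filter, self-similar networks, spectral gap, effective resistance, network coherence.

## I. Introduction

How fast a network of agents can agree on an average is a basic question in distributed control and computation. For the standard protocol the answer is given by the algebraic connectivity, while the largest Laplacian eigenvalue limits the admissible delay [2]. Qi, Zhang, Yi, and Li [1] evaluated these eigenvalues, together with the network coherence, for hierarchical graphs and Sierpiński graphs. Their aim was to learn which structural properties govern consensus.

If the gain may vary from round to round, the speed depends on the whole spectrum. The usual Chebyshev schedule treats the spectrum as an interval and takes about $\sqrt\kappa$ rounds. The spectra in [1] are far from intervals, because they arise from quadratic recursions that leave gaps at every scale. Such recursions, known as spectral decimation, exist only for special graphs. We ask whether the gaps have a structural cause that survives without decimation, and whether they change the exponent of the convergence time.

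We answer both questions for the *modular families* of Definition 3.1. In such a family, each graph consists of $m$ identical copies of its predecessor, joined at $b$ terminals per copy, and resistances between terminals have order $\rho^n$. Let $r\le b$ be the number of irreducible components into which the symmetries split the functions on the terminals, so that $r=b$ without symmetry. Our condition is

$$m>\rho^{\,r-1}. \tag{1}$$

It says that the first-order coherence grows with an exponent below $1/(r-1)$ in the number of vertices. Under (1) we prove two statements.

1. The Laplacian spectrum has a gap of fixed relative width at every small scale (Theorem 4.3).
2. A gain schedule halves the disagreement in $O(\kappa^{1/2-\delta})$ noise-free rounds. It tolerates a fixed small relative error in every edge weight (Theorem 4.6).

For edge-substitution graphs whose two terminals have degree one, this gives a dichotomy: the square-root law is optimal only for paths. The gap theorem also applies to the pentagasket, where such gaps were observed numerically [17], [18], and to the Lindstrøm snowflake. Finally, we compare the two families of [1].

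## II. Consensus Problems in a Graph

### A. Matrix theory

Let $G$ be a connected graph with $N$ vertices, positive edge weights $w_{xy}$, and Laplacian $L$. Its energy form is
$$\mathcal E(u)=u^\top Lu=\sum_{\{x,y\}}w_{xy}(u(x)-u(y))^2.$$
The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and $\kappa=\lambda_N/\lambda_2$. The effective resistance $R(x,y)$ is the least constant with $(u(x)-u(y))^2\le R(x,y)\,\mathcal E(u)$ for all $u$.

A *cell* is such a graph with a set $\partial$ of $b\ge1$ *terminals*. Deleting the terminal rows and columns of $L$ gives the grounded Laplacian $L^\circ$, with eigenvalues $0<\mu_1\le\mu_2\le\cdots$. An eigenvalue whose index exceeds the dimension is read as $+\infty$. By interlacing,
$$\lambda_i\le\mu_i\le\lambda_{i+b}. \tag{2}$$
For $s\ge0$, let $Q(s)$ be the Schur complement of $L+sI$ onto the terminals. Then
$$f^\top Q(s)f=\min\{\mathcal E(u)+s\|u\|^2:\ u|_\partial=f\}. \tag{3}$$

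For $s=0$ the minimizer is the harmonic extension $h$ of $f$. It takes values between $\min f$ and $\max f$, and $\mathcal E(u)=\mathcal E(h)+\mathcal E(u-h)$ whenever $u|_\partial=f$. The matrix $Q(0)$ is itself a Laplacian, with the same resistances between terminals. In particular, its edge weights are at most $1/R(x,y)$.

Throughout, $c$ and $C$ are positive constants that may depend on the family of graphs but not on the iteration. We write $\asymp$ for equality up to such constants.

### B. Consensus problems

*1) Consensus with a gain schedule.* In round $t$ all agents use the same gain $g_t\ge0$:
$$x(t)=(I-g_tL)\,x(t-1). \tag{4}$$
The average is preserved, and $x(d)=p(L)x(0)$ with $p(\lambda)=\prod_{t\le d}(1-g_t\lambda)$.

**Definition 2.1.** The *consensus time* $T(G)$ is the least $d$ for which some gains give $|p(\lambda_i)|\le1/2$ for all $i\ge2$.

Repeating the schedule reduces the Euclidean disagreement by a factor $\varepsilon$ in $T(G)\lceil\log_2(1/\varepsilon)\rceil$ rounds. Replacing a complex $g$ by $\max(\operatorname{Re}g,0)$ does not increase $|1-g\lambda|$ for $\lambda\ge0$. Hence $T(G)$ is also the least degree among all polynomials with $p(0)=1$, including those produced by momentum methods.

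Clearly $T(G)$ is at most the number of distinct nonzero eigenvalues. In the other direction, let $a$ be a positive integer and let $X,Y$ be sets of more than $2^{-a}N$ vertices each. Then
$$a\,T(G)\ge\operatorname{dist}(X,Y). \tag{5}$$
Otherwise $\mathbf 1_X^\top p(L)^a\mathbf 1_Y$ would vanish, although it differs from $|X||Y|/N$ by at most $2^{-a}\sqrt{|X||Y|}$.

*2) Consensus under delay.* Consider $\dot x(t)=-g(t)Lx(t-\Delta)$ with a known uniform delay $\Delta$. Waiting for time $\Delta$ with zero gain, and then acting for time $\Delta$ with gain $g_t/\Delta$, performs one round of (4). This is the act-and-wait method [25]. So the disagreement can be halved in time $2\Delta\,T(G)$.

*3) Consensus with noise.* The first-order coherence is the steady-state variance per agent of the constant-gain protocol under white noise. It equals $H_1(G)=\frac1{2N}\sum_{i\ge2}1/\lambda_i$ [3]. We use it only to interpret (1).

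### C. Related work

Xiao and Boyd [4] optimized the weights of the constant-gain protocol. Polynomial and Chebyshev filters were applied to consensus in [5], [6], and the latter give $T(G)=O(\sqrt\kappa)$. Scaman *et al.* [7] proved that the factor $\sqrt\kappa$ is optimal for decentralized optimization in the worst case over graphs. Berthier *et al.* [8] adapted the filter to the spectral dimension. Finite-time consensus from few distinct eigenvalues is treated in [9].

It is known that gaps in a spectrum permit faster iterations [10], [11], and that Green's functions describe the gain [12]. Lemma 4.5 below belongs to this circle of ideas. It modifies the classical equilibrium measure of several intervals [13]; see [14] for related estimates. Our main task is to prove that the gaps exist.

On fractals, gaps of fixed relative width have been obtained through spectral decimation, for the Sierpiński gasket [15] and for other highly symmetric examples [16]. Strichartz [17] showed that they improve the convergence of eigenfunction expansions. For the pentagasket, the evidence in [17], [18] is numerical. We know of no earlier proof for it or for the snowflake.

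We use Dirichlet–Neumann bracketing, which gives Weyl asymptotics on fractals [19] and locates gaps of periodic graphs [20]. The case of one terminal is related to gaps created by graph decoration [21]. Friedlander [22] compared the two spectra through the Dirichlet-to-Neumann map, and identity (9) is a finite-dimensional form of Krein's spectral shift formula. The new step is to combine this identity with resistance scaling, which forces the two brackets to coincide on an interval.

## III. Network Construction and Properties

### A. Modular families

An *assembly* of $q$ copies of a cell is obtained from their disjoint union by identifying some terminals, never two of the same copy, and by adding edges between terminals. Weights of parallel edges are added.

**Definition 3.1.** Let $m\ge2$, $b\ge1$, and $\rho\ge1$. Cells $G_1,G_2,\dots$, each with $b$ terminals, form a *modular family* if the following conditions hold.

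- (i) $G_{n+1}$ is an assembly of $m$ copies of $G_n$. Its new edges have unit weight, and at most one is added between any two vertices.
- (ii) Each terminal of $G_{n+1}$ lies in exactly one copy and is a terminal of that copy. If $\rho>1$, it meets no new edge.
- (iii) $R(x,y)\asymp\rho^n$ for all distinct terminals $x,y$ of $G_n$. If $b=1$, we set $\rho=1$.

The family has *rank at most $r$* if each $G_n$ has a group of automorphisms, preserving the weights and the terminal set, under which $\mathbb R^\partial$ is a sum of at most $r$ irreducible real representations.

The trivial group always gives $r=b$. The seed $G_1$ is arbitrary, and the joining pattern may change with $n$. We put
$$\tau=m\rho,$$
so that (1) reads $\tau>\rho^r$.

The number $N_n$ of vertices satisfies $N_{n+1}\le mN_n$ and $N_{n+1}-b\ge m(N_n-b)$. Also $N_2>b$ by (ii). Thus $N_n\asymp m^n$.

The degree of a terminal grows by at most $mb$ per iteration. A vertex takes part in an identification at only one iteration, after which it is no longer a terminal. Hence all weighted degrees, and the largest eigenvalue of $G_n$, are $O(n)$.

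### B. Hierarchical graphs and Sierpiński graphs

Fix $k\ge3$. Both families start from the complete graph on $k$ vertices and have $k^n$ vertices at iteration $n$ [1].

The hierarchical graph $\mathcal H(n+1,k)$ consists of $k$ copies of $\mathcal H(n,k)$ whose terminals, one hub per copy, are joined pairwise. One of these hubs is the new terminal. Here $m=k$ and $b=r=\rho=1$.

The Sierpiński graph $\mathcal S(n+1,k)$ consists of $k$ copies of $\mathcal S(n,k)$, each with $k$ terminals. Terminal $j$ of copy $i$ is joined to terminal $i$ of copy $j$ for $i\ne j$, and terminal $i$ of copy $i$ remains a terminal. Every permutation of the terminals extends to an automorphism, so $r=2$. Replacing each copy by an equivalent star gives $R_{n+1}=R_n+\frac2k(R_n+1)$ for the resistance between terminals. Hence $\rho=(k+2)/k$.

### C. Edge-substitution graphs

Let $H$ be a connected simple unweighted graph with $m\ge2$ edges and two terminals of degree one. Put $G_1=H$. Obtain $G_{n+1}$ by replacing each edge of $H$ with a copy of $G_n$, in either orientation.

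If $\rho$ is the resistance between the terminals of $H$, the corresponding resistance in $G_n$ is $\rho^n$. Since $\rho$ is at most the distance between the terminals of $H$, we have $\rho<m$ unless $H$ is a path.

### D. Pentagasket and snowflake graphs

In both examples the terminals are labeled cyclically, and the seed is any connected graph on the terminals with dihedrally symmetric weights.

*1) Pentagasket.* Five copies are placed in a ring. Terminal 2 of each copy is identified with terminal 3 of the next, and the five terminals labeled 0 are retained. The dihedral group gives $r=3$.

Let $R'$ and $R''$ be the resistances between consecutive and nonconsecutive terminals. Seen from terminals $0,2,3$, a copy is a star with arms $R''-R'/2$, $R'/2$, and $R'/2$. Therefore
$$R'_{n+1}=2R''_n-\tfrac15R'_n,\qquad R''_{n+1}=2R''_n+\tfrac15R'_n.$$
This recursion has eigenvalues $(9\pm\sqrt{161})/10$. Its leading eigenvector is positive, and $R''_n$ at least doubles at each step. So (iii) holds with the known value $\rho=(9+\sqrt{161})/10<2.17$ [18].

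*2) Snowflake.* Six copies surround a seventh. Terminal 2 of each outer copy is identified with terminal 4 of the next, and its terminal 3 with the corresponding terminal of the central copy. The six outer terminals labeled 0 are retained. The dihedral group gives $r=4$.

Lindstrøm [23] proved that there is a symmetric seed for which one iteration multiplies $Q(0)$ by a constant $1/\rho$. The iteration is monotone and homogeneous on quadratic forms, and all seeds are comparable. So (iii) holds with this $\rho$ for every seed.

To bound $\rho$, take the seed with weights $2,1,1$ at cyclic distances $1,2,3$. Its eigenvalues on the Fourier modes $j=1,2,3$ are $e_j=7,9,10$. By symmetry, the harmonic extension of mode $j$ takes the values $1$, $t+\mathrm is$, $y$, $t-\mathrm is$ at terminals $0,2,3,4$ of one outer copy. Here $s,t,y$ are real and $s\cos(j\pi/6)=t\sin(j\pi/6)$. Eliminating the free terminals 1 and 5 gives the new eigenvalue
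$$e_j'=\min\Big\{4(1-t)^2+\tfrac53(1-y)^2+5(t-y)^2+\tfrac{63}4s^2+e_jy^2\Big\}$$
under this constraint. The three ratios $e'_j/e_j$ are $52/97$, $1946/3425$, and $11/20$. By monotonicity, $1<\rho\le97/52$.

Thus all of the following families satisfy (1).

| Family | $m$ | $b$ | $r$ | $\rho^{r-1}$ |
|---|---|---|---|---|
| Hierarchical | $k$ | 1 | 1 | $1$ |
| Sierpiński | $k$ | $k$ | 2 | $(k+2)/k$ |
| Edge substitution, $H$ not a path | $m$ | 2 | 2 | $<m$ |
| Pentagasket | 5 | 5 | 3 | $<4.71$ |
| Snowflake | 7 | 6 | 4 | $<6.5$ |

## IV. Consensus Algorithms in Modular Families

### A. Spectra of the Laplacian matrix

We begin with bracketing and the basic scaling estimates.

**Lemma 4.1.** If $G$ is an assembly of $q$ copies of a cell $B$, then for all $i\ge1$,
$$\lambda_{qi}(G)\le\mu_i(B),\qquad \lambda_{qi+1}(G)\ge\lambda_{i+1}(B).$$

*Proof.* Extend the first $i$ grounded eigenvectors of each copy by zero. They span a space of dimension $qi$ on which the Rayleigh quotient is at most $\mu_i(B)$. This proves the first inequality.

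For the second, require the restriction of $u$ to each copy to be orthogonal to the first $i$ Laplacian eigenvectors of $B$. These are $qi$ linear conditions. Summing over copies and discarding the added edges gives $\mathcal E(u)\ge\lambda_{i+1}(B)\|u\|^2$. ∎

**Lemma 4.2.** In a modular family, let $Q_n$ be the matrix (3) of $G_n$. Then:

- (a) $\mu_1(G_n)\ge c\,\tau^{-n}$;
- (b) $Q_n(\tau^{-n})\succeq c\,\rho^{-n}I$;
- (c) $Q_n(\tau^{-j})\preceq C(1+n-j)\rho^{-j}I$ for $1\le j\le n$;
- (d) for large $n$, $\mu_1(G_n)\asymp\lambda_2(G_n)\asymp\tau^{-n}$ and $c\tau^n\le\kappa(G_n)\le Cn\tau^n$.

*Proof.* (a) Let $u$ vanish on the terminals of $G_{n+1}$. Any two terminals of its $m$ copies are linked by at most $mb$ steps, each along a new edge or between two terminals of one copy. By (iii), $u^2\le C\rho^n\mathcal E(u)$ at all terminals of copies.

Let $h$ agree with $u$ at these vertices and be harmonic inside each copy. Then $\|h\|^2\le C\tau^n\mathcal E(u)$ and $\|u-h\|^2\le\mathcal E(u)/\mu_1(G_n)$. Consequently
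$$\mu_1(G_{n+1})^{-1/2}\le\mu_1(G_n)^{-1/2}+C\tau^{n/2}.$$
Summing the geometric series proves (a).

(b) Let $u$ be any function on $G_n$, and let $h$ be the harmonic extension of its terminal values. The oscillation of $h$ is at most $(C\rho^n\mathcal E(u))^{1/2}$. Applying (a) to $u-h$, we obtain for every terminal $x$
$$\|u-u(x)\mathbf 1\|^2\le C\tau^n\mathcal E(u). \tag{6}$$
Thus $N_nu(x)^2\le C\tau^n(\mathcal E(u)+\tau^{-n}\|u\|^2)$. Summing over $x$ and using (3) proves (b).

(c) By (ii), a terminal $x$ of $G_n$ lies in exactly one copy of $G_j$. Let $\chi_x$ be harmonic in that copy, equal to 1 at $x$, and equal to 0 at the other terminals of the copy and outside it.

We have $\|\chi_x\|^2\le N_j$. The energy inside the copy is a diagonal entry of $Q_j(0)$, so it is at most $C\rho^{-j}$. Edges added later contribute nothing if $\rho>1$, and at most $mb(n-j)$ if $\rho=1$. By (3), every diagonal entry of $Q_n(\tau^{-j})$ is at most $C(1+n-j)\rho^{-j}$. Bounding the matrix by its trace proves (c).

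(d) Inequality (6) gives $\lambda_2(G_n)\ge c\tau^{-n}$. Take $n-j$ to be a constant so large that $bN_j\le N_n/2$. The function $1-\sum_x\chi_x$ vanishes on the terminals and equals 1 on at least half of the vertices. It shows that $\mu_1(G_n)\le C\tau^{-n}$. Lemma 4.1 gives $\lambda_2(G_n)\le\mu_1(G_{n-1})$. Finally, the largest eigenvalue lies between $c$ and $Cn$. ∎

Since $G_n$ is an assembly of $m^{n-j}$ copies of $G_j$, Lemma 4.1 and (2) give
$$\lambda_{m^{n-j}}(G_n)\le\mu_1(G_j)\le\lambda_{bm^{n-j}+1}(G_n). \tag{7}$$
Grouping the eigenvalues according to (7) yields $H_1(G_n)\asymp\sum_{j\le n}\rho^j$. The coherence therefore has exponent $a=\log\rho/\log m$ in $N_n$, and (1) is equivalent to $(r-1)a<1$.

**Theorem 4.3.** Consider a modular family of rank at most $r$ with $m>\rho^{r-1}$. There are constants $\beta>1$, $K$, and $n_0$ such that every $n\ge n_0$ has an index $i\le K$ with
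$$\alpha_n:=\mu_i(G_n)\asymp\tau^{-n},\qquad\lambda_{i+1}(G_n)\ge\beta\alpha_n. \tag{8}$$
Consequently, no assembly of copies of $G_n$ has an eigenvalue in $(\alpha_n,\beta\alpha_n)$. In particular, the spectrum of $G_n$ avoids $(\alpha_j,\beta\alpha_j)$ for all $n_0\le j\le n$.

*Proof.* Decompose the functions on $G_n$ into isotypic components under its symmetry group. Index them by the irreducible real representations $\pi$, of dimension $d_\pi$. The Laplacian and the coordinate projection onto the terminals preserve each component. Write $L_\pi$, $L^\circ_\pi$, and $Q_\pi(s)$ for the restrictions. The matrix $Q_\pi(s)$ has size $r_\pi d_\pi$, where $\sum_\pi r_\pi\le r$.

Let $\mathcal N_\pi(t)$ and $\mathcal N^\circ_\pi(t)$ count the eigenvalues of $L_\pi$ and $L^\circ_\pi$ that are at most $t$. Both are multiples of $d_\pi$, because eigenspaces are invariant under the group. Also $\mathcal N_\pi\ge\mathcal N_\pi^\circ$ by interlacing. Hence
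$$\xi(t)=\sum_\pi\frac{\mathcal N_\pi(t)-\mathcal N^\circ_\pi(t)}{d_\pi}$$
is a nonnegative integer. It vanishes exactly when $L$ and $L^\circ$ have equally many eigenvalues in $[0,t]$. Its zero set in $[0,\infty)$ is therefore
$$Z=\bigcup_{i\ge1}[\mu_i,\lambda_{i+1}),$$
where an interval is empty if $\lambda_{i+1}\le\mu_i$. We show that a weighted average of $\xi$ is less than 1, which forces $Z$ to be large.

Let $\ell$ be a constant integer, chosen below, and put
$$s_0=\tau^{-n},\qquad s_1=\tau^{\ell-n},\qquad w(t)=\frac1{t+s_0}-\frac1{t+s_1}.$$
Then $0<w(t)\le1/t$ and $\int_\lambda^\infty w=\log\frac{\lambda+s_1}{\lambda+s_0}$. Sum this formula over the eigenvalues and use the Schur identity $\det(L_\pi+sI)=\det(L_\pi^\circ+sI)\det Q_\pi(s)$. The result is
$$\int_0^\infty\xi(t)w(t)\,dt=\sum_\pi\frac1{d_\pi}\log\frac{\det Q_\pi(s_1)}{\det Q_\pi(s_0)}. \tag{9}$$

By Lemma 4.2(b) and (c), the right side is at most $r\log\big(C(1+\ell)\rho^\ell\big)$, with $C$ independent of $n$ and $\ell$. On the other hand, $\int_0^\infty w=\ell\log\tau$, and $\xi\ge1$ outside $Z$. Thus
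$$\int_Zw(t)\,dt\ \ge\ \ell\log\frac\tau{\rho^r}-r\log\big(C(1+\ell)\big).$$
Since $\tau>\rho^r$, we can fix $\ell$ so that the right side is at least 2. As $\int_{s_1}^\infty w\le\log2<1$, it follows that
$$\int_{Z\cap(0,s_1]}\frac{dt}t\ge1. \tag{10}$$

By Lemma 4.2(a), there is a constant $\ell'\ge\ell$ with $\mu_1(G_{n-\ell'})>s_1$ for all $n>\ell'$. Put $K=bm^{\ell'}$. By (7), $\lambda_{K+1}(G_n)>s_1$. So only intervals with $i\le K$ and $\mu_i\le s_1$ contribute to (10), and one of them satisfies $\lambda_{i+1}/\mu_i\ge e^{1/K}=:\beta$.

For this index, $c\tau^{-n}\le\mu_1\le\mu_i\le s_1$, which proves (8). The remaining claims follow from Lemma 4.1. ∎

Because the index $i$ stays bounded, the gaps survive in the continuum limit.

**Corollary 4.4.** Let $\Lambda_1\le\Lambda_2\le\cdots$ be the Dirichlet eigenvalues of the standard Laplacian on the pentagasket or on the Lindstrøm snowflake. Then $\limsup_{i\to\infty}\Lambda_{i+1}/\Lambda_i>1$.

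*Proof.* Use as the seed the invariant symmetric conductances that define this Laplacian [23], [24]. Since $\rho>1$, the Dirichlet Green kernel of the fractal is continuous. Up to a fixed normalization, its restriction to the nonterminal vertices of $G_n$ is $(\rho^nL_n^\circ)^{-1}$ [24, Ch. 3].

The uniform measures on the vertices of $G_n$ converge weakly to the self-similar measure. Hence the traces of all powers of the corresponding Green operators converge. These operators are positive semidefinite, so their ordered eigenvalues converge. That is, $N_n\rho^n\mu_i(G_n)\to\Lambda_i$ for each $i$, up to the same normalization.

Fix $l\ge1$, put $q=m^l$, and apply Theorem 4.3 to $G_{n-l}$. The test functions for the first inequality of Lemma 4.1 vanish on the terminals of $G_n$. Together with (2), this gives
$$\mu_{qi}(G_n)\le\alpha_{n-l},\qquad\mu_{qi+1}(G_n)\ge\beta\alpha_{n-l}.$$
One index $i\le K$ occurs for infinitely many $n$, and for it $\Lambda_{qi+1}\ge\beta\Lambda_{qi}$. Now let $l\to\infty$. ∎

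### B. Convergence speed

The next lemma shows that each of a sequence of well-separated gaps saves a constant factor in the degree.

**Lemma 4.5.** For every $q>1$ there are $A>q$, $\theta>1$, and $C$, depending only on $q$, with the following property. Let $0<a_0<a_1<\dots<a_{J+1}=1$ satisfy $a_{j+1}\ge Aa_j$ for $0\le j\le J$, and put
$$E=[a_0,1]\setminus\bigcup_{j=1}^J(a_j,qa_j).$$
Then some polynomial $p$ with positive roots satisfies $p(0)=1$, $|p|\le1/2$ on $E$, and
$$\deg p\le C\,\theta^{-J}a_0^{-1/2}\log^2(1/a_0).$$

*Proof.* We construct a distribution for the roots, estimate its potential, and then discretize it.

Let $\langle\cdot\rangle$ denote the average over $[1,q]$ with density $1/\big(\pi\sqrt{(t-1)(q-t)}\big)$. Put
$$\gamma=\frac{\langle t^{1/4}\rangle}{\langle t^{-3/4}\rangle}\in(1,q),\qquad\theta=\frac\gamma{\sqrt q}.$$
Since $t^{1/4}$ increases and $t^{-1}$ decreases, $\langle t^{-3/4}\rangle<\langle t^{1/4}\rangle\langle t^{-1}\rangle$. Also $\langle t^{-1}\rangle=1/\sqrt q$. Hence $1<\theta<\sqrt q$.

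Take $A\ge3q$ and define
$$F(z)=\frac1{\sqrt{(z-a_0)(z-1)}}\prod_{j=1}^J\frac{z-\gamma a_j}{\sqrt{(z-a_j)(z-qa_j)}},$$
with the branch that is analytic off $E$ and behaves as $1/z$ at infinity. Following its argument along the real axis from right to left shows that $F(t+\mathrm i0)=-\mathrm i|F(t)|$ in the interior of $E$. In the $j$th gap, $F(t)$ is real and has the sign of $\gamma a_j-t$. By Cauchy's formula, $F(z)=\int d\nu(t)/(z-t)$, where $d\nu=\pi^{-1}|F(t)|\,dt$ is a probability measure on $E$.

The potential $U(z)=\int\log|z-t|\,d\nu(t)$ is continuous, and on the real axis it is a primitive of $\operatorname{Re}F$. So it is constant on each interval of $E$. In the $j$th gap write
$$F(t)=\frac{(\gamma a_j-t)\,v(t)}{\sqrt{(t-a_j)(qa_j-t)}},\qquad v>0.$$

We estimate $t\,v'(t)/v(t)$ in this gap. The endpoint $a_0$ contributes $-1/2+O(1/A)$, and the endpoint 1 contributes a positive amount. The $i$th gap, for $i\ne j$, contributes
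$$\frac t{t-\gamma a_i}-\frac t{2(t-a_i)}-\frac t{2(t-qa_i)}=O\big(qA^{-|i-j|}\big).$$
For $A$ large enough, the total is at least $-3/4$. Thus $t^{3/4}v(t)$ is nondecreasing in the gap, and
$$U(qa_j)-U(a_j)\le(\gamma a_j)^{3/4}v(\gamma a_j)\int_{a_j}^{qa_j}\frac{(\gamma a_j-t)\,t^{-3/4}}{\sqrt{(t-a_j)(qa_j-t)}}\,dt=0,$$
where the integral vanishes by the choice of $\gamma$. Therefore $U\le U(a_0)$ on $E$. Moreover,
$$U(0)-U(a_0)=\int_0^{a_0}|F(t)|\,dt\ge2\sqrt{a_0}\prod_{j=1}^J\theta(1-A^{-j})\ge\sqrt{a_0}\,\theta^J=:\epsilon. \tag{11}$$
Note that $\sqrt{a_0}\le\epsilon\le1$.

The branch points of $F$ are at least $ca_0$ apart, and $J=O(\log(1/a_0))$. So for $x\in E$ and $0<y\le1$ we have $|F(x+\mathrm iy)|\le My^{-1/2}$, where $M\ge1$ and $\log M=O(\log^2(1/a_0))$. With $h=(\epsilon/4M)^2$, integration in $y$ and (11) give
$$U(x+\mathrm ih)\le U(x)+\epsilon/2\le U(0)-\epsilon/2\qquad(x\in E).$$

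Choose $t_1,\dots,t_d\in E$ with $\nu([0,t_i])=i/d$, and let $p(x)=\prod_i(1-x/t_i)$. For a continuous function $f$, the difference between $\sum_if(t_i)$ and $d\int f\,d\nu$ is at most the total variation of $f$ on $[a_0,1]$. Apply this to $\log|x+\mathrm ih-t|$ and to $\log t$. For $x\in E$ we get
$$\log|p(x)|\le-\frac{d\epsilon}2+2\log\frac2h+\log\frac1{a_0}.$$
Since $\log(1/h)=O(\log^2(1/a_0))$, this is at most $-\log2$ for some $d\le C\epsilon^{-1}\log^2(1/a_0)$. ∎

**Theorem 4.6.** Consider a modular family of rank at most $r$ with $m>\rho^{r-1}$. There are $\delta>0$ and $C$ such that
$$T(G_n)\le C\,\kappa(G_n)^{1/2-\delta}\qquad(n\ge2).$$
Moreover, there is $\eta>1$, independent of $n$, such that one schedule of this length works for every graph obtained from $G_n$ by multiplying each edge weight by its own factor in $[1/\eta,\eta]$.

*Proof.* It suffices to treat large $n$. Put $\eta=\beta^{1/4}$. By the min-max principle, the perturbation changes each eigenvalue by a factor in $[1/\eta,\eta]$. By Lemma 4.2(d) and Theorem 4.3, the perturbed nonzero spectrum lies in $[c\tau^{-n},Cn]$ and avoids
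$$(\beta^{1/4}\alpha_j,\ \beta^{3/4}\alpha_j),\qquad n_0\le j\le n.$$

Take $A$ and $\theta$ from Lemma 4.5 with $q=\beta^{1/2}$. Since $\alpha_j\asymp\tau^{-j}$, there is a constant $l$ such that gaps whose indices differ by $l$ have left endpoints in ratio at least $A$. Keep every $l$th gap and discard a bounded number at both ends.

After rescaling by $Cn$, Lemma 4.5 applies with $J\ge n/l-C$ and $1/a_0\asymp n\tau^n$. It gives a schedule of length at most
$$Cn^{5/2}\,\tau^{n/2}\,\theta^{-n/l}.$$
Since $\kappa(G_n)\ge c\tau^n$, any positive $\delta<\min\{1/2,\ \log\theta/(l\log\tau)\}$ works. ∎

This exponent cannot be reached by first minimizing $\kappa$ over the edge weights and then using the Chebyshev schedule. Indeed, every edge weight of a Laplacian $L'$ on $G_n$ is at most $\|L'\|$. Hence $L'\preceq C\|L'\|L_n$, where $L_n$ is the original Laplacian, and the eigenvalue ratio of $L'$ is at least $c\tau^n$.

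**Corollary 4.7.** For the edge-substitution graphs of Section III-C, $T(G_n)\asymp\sqrt{\kappa(G_n)}$ if $H$ is a path. For every other $H$, there is $\delta>0$ with $T(G_n)=O(\kappa(G_n)^{1/2-\delta})$.

*Proof.* If $H$ is a path, so is $G_n$, and $\kappa(G_n)\asymp N_n^2$. The Chebyshev schedule gives the upper bound. Applying (5) to the two outer thirds gives $T(G_n)\ge cN_n$. If $H$ is not a path, then $m>\rho$ and Theorem 4.6 applies with $r=2$. ∎

Paths have $m=\rho^{r-1}$, so the strict inequality in (1) cannot be relaxed to a weak one.

## V. Consensus Algorithms in Hierarchical Graphs and Sierpiński Graphs

In this section $k\ge3$ is fixed and all weights equal 1. We use the eigenvalue recursions stated in [1].

### A. Sierpiński graphs

For $n\ge2$, every nonzero eigenvalue of $\mathcal S(n,k)$ is $k$, or $k+2$, or a root of $\lambda^2-(k+2)\lambda+y=0$ for a nonzero eigenvalue $y$ of $\mathcal S(n-1,k)$.

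**Theorem 5.1.** $T(\mathcal S(n,k))\asymp2^n$, which is the order of the diameter.

*Proof.* By induction, there are at most $3\cdot2^{n-1}-2$ distinct nonzero eigenvalues. This gives the upper bound.

The distance between two terminals is the diameter $2^n-1$. So the copies of $\mathcal S(n-2,k)$ containing them are at distance more than $2^{n-1}$. Each holds a fraction $k^{-2}$ of the vertices, and (5) gives the lower bound. ∎

### B. Hierarchical graphs

For $y\ge0$, let $\varphi(y)<\psi(y)$ be the roots of $\lambda^2-(k+y)\lambda+y=0$. As a set, the spectrum of $\mathcal H(n,k)$ consists of the images under $\varphi$ and $\psi$ of the spectrum of $\mathcal H(n-1,k)$. Here $\mathcal H(0,k)$ is a single vertex.

**Theorem 5.2.** There are $\delta,\delta'>0$, depending on $k$, such that with $N=k^n$,
$$cN^{\delta'}\le T(\mathcal H(n,k))\le\min\{2^n-1,\ CN^{1/2-\delta}\}.$$

*Proof.* There are at most $2^n-1$ distinct nonzero eigenvalues. The other upper bound follows from Theorem 4.6 and Lemma 4.2(d), after decreasing $\delta$. For the lower bound, take $n$ large.

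The maps $\varphi$ and $\psi$ are inverse branches of $\lambda\mapsto\lambda-(k-1)+(k-1)/(1-\lambda)$. Hence they are smooth with positive derivatives, and they satisfy $\varphi<1$, $\psi\ge k$, $\varphi(y)\le y/k$, and $\varphi'(0)=1/k$. In particular, the $j$th iterate $\varphi^j$ has derivative $\asymp k^{-j}$ on $[0,1]$.

The maps $f_0=\varphi\circ\varphi$ and $f_1=\varphi\circ\psi$ send $[0,1]$ into the disjoint intervals $[0,\varphi(1)]$ and $[\varphi(k),1]$. Put $J=\lfloor n/2\rfloor$ and $h=\lfloor n/4\rfloor-1$. For $0\le j\le J$, let
$$X_j=\{\varphi^j\circ f_1\circ f_{\sigma_1}\circ\dots\circ f_{\sigma_h}(0):\ \sigma\in\{0,1\}^h\}\subset(0,k^{-j}].$$
These are $2^h$ distinct nonzero eigenvalues of $\mathcal H(n,k)$. Two of them whose words first differ at position $l$ are at least $k^{-j}e^{-Cl}$ apart. Thus, for every $x'\in X_j$,
$$\sum_{x\in X_j\setminus\{x'\}}\log\frac{k^{-j}}{|x-x'|}\le\sum_{l=1}^hCl\,2^{h-l}\le C'2^h. \tag{12}$$

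Let $p$ be the polynomial of an optimal schedule, with $d=T(\mathcal H(n,k))$ positive roots. If $d\ge2^{h-1}$, we are done. Otherwise, for each root $z$ delete from $X_j$ a point $x_z$ nearest to $z$. At least half of $X_j$ remains, and every remaining point satisfies $|x-z|\ge|x-x_z|/2$.

Let $A_j(z)$ be the average of $\log|1-x/z|$ over the remaining points. By (12),
$$A_j(z)\ge\log(k^{-j}/z)-C.$$
If $k^{-j}/z\le1/2$, we also have $A_j(z)\ge-2k^{-j}/z$.

Let $i$ be the largest index in $[0,J]$ with $k^{-i}/z>1/2$, or $i=-1$ if there is none. Use the first bound for $j\le i$ and the second for $j>i$. For $1<\vartheta\le2$ this yields
$$\sum_{j=0}^J\vartheta^jA_j(z)\ge\vartheta^i\Big[\sum_{l=0}^i\vartheta^{-l}(l\log k-C)-6\Big].$$

Choose $l_0$ with $l_0\log k\ge C$ and $\sum_{l=0}^{l_0}(l\log k-C)>6$. Then fix $\vartheta$ so close to 1 that the bracket is nonnegative for $i=l_0$, and hence for all $i\ge l_0$. For $i<l_0$ the right side is bounded below by a constant. So the left side is at least $-C'$ for every root $z$.

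Sum over the $d$ roots. Since $\log|p|\le-\log2$ on each $X_j$, we obtain $C'd\ge\vartheta^J\log2$. This is a positive power of $N$, up to a constant. ∎

### C. Analysis

The Chebyshev schedule uses about $(k+2)^{n/2}$ rounds on $\mathcal S(n,k)$, whereas the optimal schedule uses about $2^n$. With scheduled gains, the Sierpiński graphs are therefore limited only by the time a message needs to cross them.

On $\mathcal H(n,k)$ the diameter is $2n-1$, yet every schedule needs exponentially many rounds in $n$. So the small-world property does not give logarithmic consensus time with unit weights. Both families beat the square-root law, and Theorem 4.3 gives a common reason: their size grows fast relative to the resistance between their terminals.

## VI. Conclusion

We showed that the inequality $m>\rho^{r-1}$ forces spectral gaps at every small scale in a modular family, and that these gaps lower the exponent of the consensus time below the square-root law. The argument needs no eigenvalue recursion. It therefore covers families without symmetry, as well as the pentagasket and the snowflake.

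Our bounds concern noise-free rounds in exact arithmetic, and the schedule must be designed from the positions of the gaps. Large gains can amplify noise injected during a schedule, so we make no claim about the coherence of the accelerated protocol. The value of $\delta$ given by the general proof is small and not optimized. For rank at least three, we do not know whether (1) can be weakened to $m>\rho$.
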